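\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}

\begin{document}

\title{A Short Proof of the Cure for Raster Grid Pathology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind ptychography recovers an object and a probe together from the diffraction patterns recorded at overlapping probe positions. Positions on a regular grid leave periodic ambiguities. Fannjiang proved that a slightly perturbed grid with about $50\%$ overlap leaves only a scaling factor and an affine phase. We give a short, self-contained proof of this theorem under weaker hypotheses. The smallest step of the scan makes the probe error periodic up to a linear phase, so the effect of the other steps can be read off from a single period cell. The same argument classifies the ambiguities of the regular grid for all step sizes at once.
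\end{abstract}

\maketitle

\section{Introduction}

Ptychography images an extended object by moving a localized illumination, the probe, across it and recording a diffraction pattern at each position. The problem is called blind when the probe is unknown as well. The choice of positions then becomes critical, since a regular grid produces a periodic artifact known as raster grid pathology \cite{Thibault}. Fannjiang \cite{F} described all ambiguities of the regular grid and proved that small irregular displacements of the grid lines cure the pathology. Our aim is a short proof of these results.

We first fix the setting. Write $\lb a,b\rb=\{a,a+1,\dots,b\}$, $\be_1=(1,0)$ and $\be_2=(0,1)$. The object $f$ is an $n\times n$ complex array with the periodic boundary condition, regarded as a function on $\IZ^2$ of period $n$ in each variable. The probe $\mu$ is a complex function on $\cM=\lb 0,m-1\rb^2$, where $m<n$. As in \cite[Theorems 4.3 and 5.5]{F}, neither $f$ nor $\mu$ has zeros. The set of probe positions is $\cT\subset\IZ^2$, and the sets $\bt+\cM$, $\bt\in\cT$, are called blocks.

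Let $g$ and $\nu$ be estimates of $f$ and $\mu$. The standing hypothesis, in \cite{F} and here, is
\begin{equation}\label{local}
\nu(\bn)\,g(\bn+\bt)=e^{\im\theta_\bt}\mu(\bn)\,f(\bn+\bt),\qquad \bn\in\cM,\quad \bt\in\cT,
\end{equation}
for some real numbers $\theta_\bt$, the block phases. Fannjiang and Chen \cite{FC} give conditions under which, for a random probe, equality of the diffraction patterns implies \eqref{local} with high probability.

Whatever the scan, \eqref{local} is satisfied by
\begin{equation}\label{inherent}
\nu(\bn)=\lambda^{-1}e^{-\im\br\cdot\bn}\mu(\bn),\qquad
g(\bn)=\lambda e^{\im\theta_{00}}e^{\im\br\cdot\bn}f(\bn),\qquad
\theta_\bt\equiv\theta_{00}+\br\cdot\bt,
\end{equation}
where $\lambda\in\IC\setminus\{0\}$, $\theta_{00}\in\IR$ and $\br\in(2\pi/n)\IZ^2$. Here and below, $\equiv$ means equality modulo $2\pi$. The scaling factor and the affine phase in \eqref{inherent} are the inherent ambiguities. The question is which scans admit no others.

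\subsection{Our contribution}
We prove that \eqref{inherent} is the general solution of \eqref{local} when consecutive blocks overlap and the sufficiently short steps of the scan are coprime (Theorem \ref{thm:cure}). This contains the main theorem of \cite{F}, Theorem 5.5 there, including its formula for $\br$ (Corollary \ref{cor:F}). One of the three inequalities assumed in that theorem turns out to be unnecessary.

The proof in \cite[Section 5]{F}, like its extension in \cite[Section 7]{FC}, works with the object error. For each second difference of the scan positions, it transports this error along two paths of shifts, computes the set on which each path is valid, and shows that translates of these sets cover the object. We work with the probe error, and extend it to all of $\IZ^2$ before composing any shifts. No paths or domains of validity are then needed. What remains to be checked is that a translate of one rectangle lies in $\cM$.

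Two ingredients come from earlier work. The overlap relation \eqref{shift} below appears in \cite[Section 3]{F} and \cite[Lemma 5.1]{FC}. The idea behind Lemma \ref{lem:extend} is the easy case of the periodicity theorem of Fine and Wilf \cite{FW}: a word of length at least $p+d$ with periods $p$ and $d$ has period $\gcd(p,d)$. We need a version for periods up to a phase factor, and prove it directly. No outside result is used in the proofs.

Section \ref{sec:scan} describes the scans and Section \ref{sec:lemmas} proves two lemmas. These are applied to the regular grid in Section \ref{sec:raster} and, independently, to the perturbed grid in Section \ref{sec:cure}. Section \ref{sec:con} comments on the scope of the argument.

\section{Raster scan and its perturbations}\label{sec:scan}

Let $n=q\tau$ with positive integers $q,\tau$. The scan $\cT$ consists of the positions
\begin{equation}\label{scan}
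\bt_{kl}=(x^1_k,x^2_l),\qquad x^i_k=\tau k+\delta^i_k,
\end{equation}
where the $\delta^i_k$ are integers and $\delta^i_0=0$. The regular raster scan has $\delta^i_k=0$ throughout. In keeping with the boundary condition, $k$ and $l$ run over $\IZ$, while $\delta^i_k$ and $\theta_{kl}=\theta_{\bt_{kl}}$ have period $q$ in $k$ and $l$.

The \emph{steps} in direction $i\in\{1,2\}$ are the integers
\[
d^i_k=x^i_{k+1}-x^i_k=\tau+\delta^i_{k+1}-\delta^i_k .
\]
Let $p_i$ be the smallest positive step in direction $i$. We call the step $d^i_k$ \emph{short} if
\[
|d^i_k|+p_i\le m .
\]
Our overlap condition is
\begin{equation}\label{overlap}
d^i_k<m\qquad\text{for all } i,k.
\end{equation}
It implies that \emph{any two adjacent pixels lie in a common block}. Indeed, given $x\in\IZ$, take the largest $k$ with $x^i_k\le x$. Then $x+1\le x^i_{k+1}\le x^i_k+m-1$, so both $x$ and $x+1$ lie in $x^i_k+\lb0,m-1\rb$.

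\section{Probe error and block phases}\label{sec:lemmas}

Assume \eqref{local} and \eqref{overlap}. By \eqref{local}, $\nu$ has no zeros. In terms of the probe error $w=\mu/\nu$ and the object error $u=g/f$, relation \eqref{local} reads
\begin{equation}\label{uw}
u(\bn+\bt)=e^{\im\theta_\bt}w(\bn),\qquad \bn\in\cM,\quad\bt\in\cT .
\end{equation}
Let $\bv=\bt-\bt'$ with $\bt,\bt'\in\cT$; for instance, $\bv=\pm d^i_k\be_i$. Evaluating $u$ at $\bn+\bt=(\bn+\bv)+\bt'$ in two ways gives
\begin{equation}\label{shift}
w(\bn+\bv)=e^{\im(\theta_\bt-\theta_{\bt'})}w(\bn)\qquad\text{whenever }\bn,\ \bn+\bv\in\cM .
\end{equation}

Call $\bv\in\IZ^2$ a \emph{quasi-period} of a function on $\IZ^2$ if translation by $\bv$ multiplies the function by a constant of modulus one. The quasi-periods of a function form a subgroup of $\IZ^2$.

\begin{lemma}\label{lem:extend}
The probe error $w$ extends to a function on $\IZ^2$, without zeros, whose group $G$ of quasi-periods contains $p_1\be_1$, $p_2\be_2$, and $d^i_k\be_i$ for every short step $d^i_k$.
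\end{lemma}

\begin{proof}
Write the phase factor in \eqref{shift} for $\bv=p_i\be_i$ as $e^{\im p_is_i}$, and put $\bs=(s_1,s_2)\in\IR^2$. Then, on the square $\cM$, the function $P(\bn)=e^{-\im\bs\cdot\bn}w(\bn)$ depends only on $n_1$ modulo $p_1$ and $n_2$ modulo $p_2$. The period cell
\[
C=\lb0,p_1-1\rb\times\lb0,p_2-1\rb
\]
lies in $\cM$ by \eqref{overlap}. Extend $P$ periodically and set $w(\bn)=e^{\im\bs\cdot\bn}P(\bn)$ on all of $\IZ^2$. Then $p_1\be_1,p_2\be_2\in G$.

Now let $\bv=|d^i_k|\be_i$ with $d^i_k$ short, so that $C+\bv\subset\cM$. By \eqref{shift}, the quotient
\[
\frac{w(\bn+\bv)}{w(\bn)}=e^{\im\bs\cdot\bv}\,\frac{P(\bn+\bv)}{P(\bn)}
\]
is a constant of modulus one on $C$. It has the periods of $P$, so it is constant on $\IZ^2$. Hence $\pm\bv\in G$.
\end{proof}

From now on $w$ denotes this extension.

\begin{lemma}\label{lem:glue}
If $\cT\subset G$, then for all $\bn\in\IZ^2$ and $\bt\in\cT$,
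\[
u(\bn)=e^{\im\theta_{00}}w(\bn),\qquad w(\bn+\bt)=e^{\im(\theta_\bt-\theta_{00})}w(\bn).
\]
\end{lemma}

\begin{proof}
Write $w(\cdot+\bt)=\chi_\bt w$. By \eqref{uw}, $u/w$ equals the constant $e^{\im\theta_\bt}/\chi_\bt$ on the block $\bt+\cM$. Adjacent pixels share a block, so $u/w$ is constant on $\IZ^2$. Taking $\bt=(0,0)$ shows that the constant is $e^{\im\theta_{00}}$, and both formulas follow.
\end{proof}

\section{Ambiguities of the regular scan}\label{sec:raster}

\begin{theorem}[{\cite[Corollary 3.3 and Theorem 4.3]{F}}]\label{thm:raster}
Let \eqref{local} hold for the regular raster scan with $\tau<m$. Write $\nu=e^{\im\psi}\mu$ on $\lb0,\tau-1\rb^2$, with $\psi$ complex valued. Then there is $\br\in(2\pi/q)\IZ^2$ such that $\theta_{kl}\equiv\theta_{00}+\br\cdot(k,l)$ and, for $\bn=\bj+\tau(k,l)$ with $\bj\in\lb0,\tau-1\rb^2$,
\begin{align*}
\nu(\bn)&=e^{-\im\br\cdot(k,l)}e^{\im\psi(\bj)}\mu(\bn), &&\bn\in\cM,\\
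g(\bn)&=e^{\im\theta_{00}}e^{\im\br\cdot(k,l)}e^{-\im\psi(\bj)}f(\bn), &&\bn\in\IZ^2 .
\end{align*}
\end{theorem}

\begin{rmk}
Restricted to sub-blocks, these two formulas give the separate lists in \cite{F} for $\tau\le m/2$ and $\tau>m/2$. Substitution shows that every choice of $\psi$, $\theta_{00}$ and $\br\in(2\pi/q)\IZ^2$ solves \eqref{local}. The free array $\psi$ is the raster grid pathology.
\end{rmk}

\begin{proof}
Here $p_1=p_2=\tau$, so $\cT=\tau\IZ^2\subset G$ by Lemma \ref{lem:extend}. Define $\br$ by $w(\cdot+\tau\be_i)=e^{\im r_i}w$. Then $w(\bj+\tau(k,l))=e^{\im\br\cdot(k,l)}e^{-\im\psi(\bj)}$, which is the formula for $\nu$. Lemma \ref{lem:glue} gives the formulas for $g$ and $\theta_{kl}$. Finally, $\theta_{q0}=\theta_{0q}=\theta_{00}$ gives $q\br\in2\pi\IZ^2$.
\end{proof}

\section{Perturbed raster scan}\label{sec:cure}

\subsection{Coprime steps}

\begin{theorem}\label{thm:cure}
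Suppose that the scan \eqref{scan} satisfies \eqref{overlap} and that, in each direction, the short steps have greatest common divisor $1$. Then every solution of \eqref{local} has the form \eqref{inherent}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:extend} and coprimality, the group $G$ contains $\be_1$ and $\be_2$. Thus $G=\IZ^2$, and $w(\bn)=\lambda e^{\im\br\cdot\bn}$ for some $\lambda\ne0$ and $\br\in\IR^2$. This is the formula for $\nu$ in \eqref{inherent}, and Lemma \ref{lem:glue} gives the other two. Since $u$ has period $n$, we have $n\br\in2\pi\IZ^2$.
\end{proof}

\subsection{Coprime second differences}

The main theorem of \cite{F} is phrased in terms of
\[
a^i_j=2\delta^i_{j+1}-\delta^i_j-\delta^i_{j+2}=d^i_j-d^i_{j+1},
\]
for perturbations that are small relative to $\tau$. All we use of this smallness is that \emph{two consecutive steps are never both negative}. This holds as soon as $|\delta^i_k|\le\tau$ for all $i,k$.

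\begin{cor}[{\cite[Theorem 5.5]{F}}]\label{cor:F}
For such a scan, suppose that for $i=1,2$ there is a finite set of indices $J_i$ with $\gcd_{j\in J_i}|a^i_j|=1$ such that, for all $j\in J_i$,
\begin{align}
2\tau&\le m-(\delta^i_{j+2}-\delta^i_j),\label{F1}\\
m-\tau&\ge 1+|a^i_j|+\max_k\,(\delta^i_{k+1}-\delta^i_k).\label{F2}
\end{align}
Then every solution of \eqref{local} has the form \eqref{inherent}. Moreover, for any integers $c^i_j$ with $\sum_{j\in J_i}c^i_ja^i_j=1$ and any $k,l$,
\begin{equation}\label{slope}
r_1\equiv\sum_{j\in J_1}c^1_j\,(2\theta_{j+1,l}-\theta_{j+2,l}-\theta_{jl}),\qquad
r_2\equiv\sum_{j\in J_2}c^2_j\,(2\theta_{k,j+1}-\theta_{k,j+2}-\theta_{kj}).
\end{equation}
\end{cor}

\begin{rmk}\label{rmk:compare}
The statement in \cite{F} also assumes $\tau\ge|a^i_j|+\delta^i_{j+1}-\delta^i_j$ for $j\in J_i$, which is not needed. It writes $\alpha(0)e^{\im\phi(0)}$ for our $\lambda^{-1}$ and suppresses the constant phase factor in $g/f$.

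Theorem \ref{thm:cure} is strictly more general than the corollary. For example, let $\tau$ and $q$ be even, let $m\ge2\tau$, and let the steps alternate between $\tau-1$ and $\tau+1$. These steps are short and coprime, although every $a^i_j$ equals $\pm2$.
\end{rmk}

\begin{proof}
Fix $i$ and drop it from the notation. For $j\in J$, conditions \eqref{F1} and \eqref{F2} say that
\[
d_j+d_{j+1}\le m,\qquad |a_j|+\max_k d_k<m .
\]
The second inequality gives \eqref{overlap}. If $d_j$ and $d_{j+1}$ are both positive, each is at least $p$, so each is at most $m-p$ by the first inequality. Otherwise $d_jd_{j+1}\le0$, and $|d_j|,|d_{j+1}|\le|a_j|<m-p$ by the second. In either case both steps are short. A common divisor of the short steps therefore divides every $a_j$ with $j\in J$, and Theorem \ref{thm:cure} applies.

Since $\theta_\bt\equiv\theta_{00}+\br\cdot\bt$, the expressions in parentheses in \eqref{slope} are congruent to $r_1a^1_j$ and $r_2a^2_j$, respectively. Summing with the weights $c^i_j$ gives \eqref{slope}.
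\end{proof}

The next example is not needed for the proofs. It shows that \eqref{F1} cannot be relaxed by even one pixel. The need for about $50\%$ overlap was already observed in \cite[Section 8]{FC}.

\begin{ex}\label{ex:sharp}
Take $m=12$, $\tau=7$, $q=3$ and $(x_0,x_1,x_2)=(0,6,13)$ in both directions, so that the steps are $6,7,8$. With $J_i=\{0\}$ we have $a_0=-1$, and \eqref{F2} holds, while $d_0+d_1=m+1$. Put $\omega=e^{2\pi\im/3}$, $\theta_{kl}\equiv2\pi k/3$, and
\[
w(\bn)=\begin{cases}1,&0\le n_1\le5,\\ \omega,&6\le n_1\le11,\end{cases}
\qquad
u(\bn)=\omega^{k}\quad\text{for } x_{k-1}+6\le n_1<x_k+6 .
\]
Then $u$ has period $n=21$, and \eqref{uw} holds because every step is at least $6$. But $w$ is not of the form $\lambda e^{\im\br\cdot\bn}$.

The same positions can be listed as $0,6,13,6,0,6,13$, with $\tau=3$ and $q=7$. For $J_i=\{2\}$ we then have $a_2=-1$, and \eqref{F1}, \eqref{F2} and the extra inequality in Remark \ref{rmk:compare} all hold, but $d_2$ and $d_3$ are both negative. So the smallness assumption in Corollary \ref{cor:F} cannot be dropped altogether.
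\end{ex}

\section{Conclusions}\label{sec:con}

The pathology and its cure both come from the group of quasi-periods of the extended probe error. A regular scan forces this group to contain only $\tau\IZ^2$, and the error remains free on a $\tau\times\tau$ cell. Coprime short steps force the group to be $\IZ^2$, which leaves only the inherent ambiguities. For a constant step in one dimension, Bendory, Edidin and Eldar \cite{BEE} obtain ambiguities of the same form as in Theorem \ref{thm:raster}. They start from the intensities rather than from \eqref{local} and assume generic signals.

We have used the product form of the scan \eqref{scan} and the absence of zeros in the object, both of which are hypotheses of \cite[Theorem 5.5]{F}. We have not treated perturbations that depend on both indices or the more general mixing schemes, for which see \cite{FC}. For the block phases of a regular scan when the object has zeros, see \cite[Theorem 3.1]{F}.

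\end{document}
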